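\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{The Disagreement Dividend without Equal Falsifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Bonomi's two-period production game, two co-workers who back different, equally promising technologies produce at least as much as any like-minded pair, provided that their views are equally falsifiable. We determine when this symmetry can be dropped, keeping the technologies equally promising. For a pair, it is needed at a single effort level, and no weaker condition on the evidence works for all significance levels, output scales and payoffs. In larger teams it can be replaced by the number of ideas. Let $n$ players back $n$ technologies, each testing her model against a random co-worker's at a significance level drawn from a distribution $F$ on $(0,1)$. Disagreement does at least as well as like-mindedness, for all admissible views and payoffs and in every symmetric equilibrium, if and only if $n\ge 1/a(F)$, for an explicit index $a(F)$. For Beta distributions with nonincreasing density, $a(F)$ is the mean significance level. With a known level no size works for all views, but for fixed views that satisfy a nondegeneracy condition, all large enough teams earn the dividend in every equilibrium.

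\medskip
\noindent\textit{JEL} Codes: C72, D20, D83, M14.

\noindent\textbf{Keywords:} disagreement; persuasion; falsifiability; team size; comparison of experiments.
\end{abstract}

\section{Introduction}

\begin{quote}
\textit{``Without Contraries is no progression.''} \hfill (William Blake)
\end{quote}

An engineer who wants her colleagues to adopt her approach can show that it works, or she can show that theirs does not. Both arguments may persuade, but they have different consequences for production. In the first case she works on a project she believes in. In the second she works on one that she expects to fail, and may put in only the effort needed to make her point.

Bonomi (2023) shows that the wish to persuade can make disagreement productive. In the main result on competing technologies (Proposition 4 there), two players who back different technologies produce at least as much as any like-minded pair, if the technologies are equally productive or equally likely to be the good one. The result assumes \emph{equal falsifiability}: at every effort level, exchanging the optimistic and skeptical views leaves the informativeness of output unchanged. The two arguments are then equally persuasive, so nobody uses the second. This symmetry is special. It fails for Poisson output, and it fails for the breakthrough technology with which that paper illustrates its mechanism. We ask what can take its place, keeping the two-period horizon and the requirement that technologies be equally promising.

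We start with the original two-player game. Equal falsifiability is needed only at the effort that an optimist would choose on her own, and for given payoffs a still weaker inequality suffices (Proposition \ref{prop:lottery}). As a condition on the evidence alone, the one-point requirement is exact. If it fails, there are a significance level, a way of measuring output and payoffs for which disagreement lowers output in every equilibrium (Proposition \ref{prop:pair}).

We then remove the assumption by adding ideas. Let $n$ players back $n$ technologies, and let each test her model against that of a randomly chosen co-worker. Evidence for one's own technology speaks to all $n-1$ colleagues, whereas evidence against a rival technology speaks to one. For fixed views that satisfy a nondegeneracy condition, all large enough teams therefore earn the dividend in every equilibrium. The required size depends on payoffs only through the optimist's effort (Proposition \ref{prop:large}).

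Our main result gives the exact size that works for \emph{all} views and payoffs. Suppose that each listener's significance level is drawn from a distribution $F$ on $(0,1)$. The dividend is guaranteed in every symmetric equilibrium if and only if $n\ge1/a(F)$, where $a(F)$ measures how evenly $F$ spreads its mass (Theorem \ref{thm:main}). Two ideas are enough exactly when $F$ is uniform. For Beta distributions with nonincreasing density, the threshold is the reciprocal of the mean significance level. When the level is known, the threshold is infinite. The result rests on a sharp statistical inequality: whatever other evidence is available, reversing an experiment multiplies its contribution to average power by at most $(1-a(F))/a(F)$.

\subsection{Literature Review}

The production game, the testing rule and the persuasion motive are due to Bonomi (2023). Bonomi (2025) develops the idea in a related game with heterogeneous priors, obtaining results on larger teams and matching with one technology, and on output and welfare for pairs with two. In that model a return arrives at the same rate whether the technology is good or bad, and reveals which it is. Such evidence is equally falsifiable, so the problem studied here does not arise. Differences of opinion also motivate the production of evidence in Che and Kartik (2009), Van den Steen (2010) and Hirsch (2016). Che and Mierendorff (2019) study a single decision maker who chooses between evidence for and against her current belief.

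The idea that attacks on a rival lose their appeal when rivals are many is not ours. It appears in Konrad (2000) for sabotage in contests, and in Gandhi, Iorio and Urban (2016) for negative advertising. In our setting the strength of an attack is determined by a statistical test, and our contribution is the sharp bound on that strength.

Our proofs use the comparison of experiments (Blackwell, 1953; Torgersen, 1991). For uniform $F$, our inequality can be derived from the interpretation of the area under a power curve as a success probability in a two-alternative forced choice (Green and Swets, 1966). For general $F$ we compare a Jensen gap with a covariance, in the manner of Dragomir and Ionescu (1994), and then use the representation behind Hoeffding's covariance identity.

Section \ref{sec:ill} gives an example and Section \ref{sec:game} the model. Section \ref{sec:two} studies pairs and Section \ref{sec:many} larger teams. Section \ref{sec:disc} discusses the limits of the results and Section \ref{sec:end} concludes. Proofs are in the appendix.

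\section{A Simple Illustration}\label{sec:ill}

Ann and Bob each believe that their own technology is good and that the other's is bad. With effort $e\in[0,1/3]$, a bad technology yields output uniform on $[0,2e]$, and a good one yields output uniform on $[2e^2,2e]$. Call an output below $2e^2$ a \emph{flaw}. A flaw proves that the technology is bad, and a bad technology produces one with probability $e$.

A player's stage payoff is her output, plus eight times her colleague's output, minus $3e^2$. Her expected payoff from her own work is thus $e-2e^2$ on a good technology and $e-3e^2$ on a bad one. An optimist acting alone chooses $h=1/4$ and earns $1/8$. Between the two periods, each player runs a most powerful test of size $\alpha=1/20$ and adopts the other's model if she rejects her own. Converting Bob is worth $8h^2=1/2$ to Ann.

Let $N_1$ be the product of the terms $1-e$ over those who work on Bob's technology, and $N_0$ the same product for Ann's. Ann expects Bob to switch with probability $1-N_1(1-\alpha/N_0)$. Whatever Bob does, effort $e$ on \emph{his} technology raises this probability by $\zeta e$, with $19/30\le\zeta\le19/20$. Effort on \emph{her} technology raises it by at most $3/80$. The first option gives her
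\[
\max_e\Big\{\Big(1+\frac\zeta2\Big)e-3e^2\Big\}=\frac{(1+\zeta/2)^2}{12}>0.144,
\]
and the second gives at most $1/8+3/160<0.144$. In every equilibrium, then, each player spends the first period looking for flaws in the other's technology, with effort $(1+\zeta/2)/6\le59/240<h$. Second-period effort is $h$. If both technologies are in fact good, Ann and Bob produce less than two optimists.

Now let Ann have $n-1$ colleagues, each of whom backs a different technology, works on it with effort $e'$, and is equally likely to listen to her. Looking for flaws raises one colleague's chance of switching by $(1-e')(1-\alpha)e$. Working on her own technology raises every colleague's chance by at least $(1-e')\alpha e$. As soon as $n\ge1/\alpha=20$, her own technology is at least as persuasive, whatever her costs and however much she cares about persuading. The rest of the paper asks how far this calculation extends.

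\section{The Production Game}\label{sec:game}

\subsection{Views and Payoffs}

There are $n\ge2$ players, $n$ technologies and two periods. In each period every player picks a technology and an effort $e\in[0,b]$. Given the true process and these choices, outputs are independent. A technology can be viewed as good, with output law $\cH(\cdot|e)$, or as bad, with output law $\cL(\cdot|e)$. The means are $\mu_\cH(e)$ and $\mu_\cL(e)$. All expectations of outputs and payoffs are assumed finite.

An \emph{experiment} $\Pi=(P_1,P_0)$ consists of an alternative and a null distribution. Its \emph{reverse} is $\Pi^*=(P_0,P_1)$, and $\otimes$ denotes the independent product. Let $\phi_\Pi(\alpha)$ be the power of the most powerful test of size $\alpha$. This function is continuous, concave and at least $\alpha$. Experiment $\Pi$ is Blackwell at least as informative as $\Pi'$ if and only if $\phi_\Pi\ge\phi_{\Pi'}$, and this order is preserved by reversal and by products with a third experiment (Blackwell, 1953; Torgersen, 1991). We write $\equiv$ for Blackwell equivalence.

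Significance levels are drawn from a distribution $F$ on $[0,1]$ with mean $\bar\alpha$. The level is \emph{known} if $F$ is a point mass. Define
\[
\Phi(\Pi)=\int\phi_\Pi(\alpha)\,dF(\alpha),\qquad C_e=\big(\cH(\cdot|e),\cL(\cdot|e)\big),\qquad R_e=C_e^* .
\]
The views are \emph{equally falsifiable at $e$} if $C_e\equiv R_e$.

\begin{assumption}\label{ass:views}
(i) In the order of first-order stochastic dominance, $\cH(\cdot|e)$ is strictly increasing in $e$, $\cL(\cdot|e)$ is nondecreasing, and $\cH(\cdot|e)$ is above $\cL(\cdot|e)$, strictly so for $e>0$. (ii) The informativeness of $C_e$ is nondecreasing in $e$. (iii) For any product of at most $n$ experiments of the form $C_e$ or $R_e$, $\Phi$ is jointly continuous in the efforts.
\end{assumption}

Player $i$'s stage payoff is $u(y^i,e^i)+\sum_{j\ne i}v(y^j)$. Both $u$ and $v$ are strictly increasing in output, and $u$ is strictly decreasing in effort. Let $U_\cH(e)$ and $U_\cL(e)$ be the expectations of $u(Y,e)$ under the two views.

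\begin{assumption}\label{ass:pay}
$U_\cH$ and $U_\cL$ are continuous, $U_\cH$ has a unique maximizer $h\in(0,b)$, and every maximizer of $U_\cL$ is below $h$.
\end{assumption}

Since $U_\cH\ge U_\cL$, with strict inequality at positive efforts,
\begin{equation}\label{eq:static}
U_\cH(\max\{e,h\})>U_\cL(e)\quad\text{for all }e.
\end{equation}

\subsection{Model Change and Equilibrium}

A \emph{model} is an element of $\{\cH,\cL\}^n$. In a \emph{like-minded team}, everyone holds the same model. In the \emph{disagreeing team}, player $i$ starts with the model in which technology $i$ is good and all others are bad.

First-period choices and outputs are public. Each player $j$ then independently draws a co-worker $i$, uniformly at random, and a level $\alpha$ from $F$. She tests her initial model against $i$'s with the Neyman--Pearson test of exact size $\alpha$, using the outputs of the technologies on which the two models differ. If she rejects, she adopts $i$'s initial model. Data that are impossible under both models cause no switch.

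In equilibrium, each player maximizes her second-period payoff under the model she then holds. In the first period she maximizes the sum of her two expected payoffs under her initial model. Mixed strategies are allowed. For $n=2$ and a known level, this is the two-technology game and the hypothesis testing equilibrium of Bonomi (2023), whose assumptions imply ours.

In the disagreeing team, player $i$ \emph{confirms} if she works on technology $i$ in the first period, and \emph{refutes} $j$ if she works on technology $j\ne i$. An equilibrium is \emph{symmetric} if all players use the same distribution over effort and over whether to refute, and refuters pick their target uniformly.

When $j$ tests against $i$, the relevant experiment $\Pi_{ij}$ has a factor $C_e$ for each player who works on technology $i$ with effort $e$, and a factor $R_e$ for each who works on technology $j$. The \emph{background} $B_{ij}$ is the part of $\Pi_{ij}$ generated by players other than $i$. An empty product is uninformative.

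\subsection{The Dividend}

A manager evaluates teams with a prior over the true process $Q=(Q_1,\dots,Q_n)$.

\begin{definition}
A prior is \emph{balanced} if (i) almost surely, either $Q_1=\dots=Q_n$ or $Q\in\{\cH,\cL\}^n$; (ii) every technology has the same probability of being $\cH$; and (iii) prior expected output at effort $e$, denoted $\mu(e)$, is strictly increasing.
\end{definition}

Under (i) and (ii), $p_{ij}=\Pr(Q_i=\cH,Q_j=\cL)$ equals $p_{ji}$, and $\mu$ is the same for all technologies. Both cases of Bonomi's Proposition 4 are balanced. In the first, the technologies are identical, and neither view need be correct. In the second, exactly one of the two is good, with equal probabilities.

Members of a like-minded team never change model. They choose effort $h$ if they regard some technology as good, and less otherwise. The best like-minded team therefore has expected total output $2n\mu(h)$. The \emph{dividend} of an equilibrium is the disagreeing team's expected total output minus $2n\mu(h)$. Priors are balanced throughout.

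For strict comparisons we use the following condition.\footnote{Bonomi (2023) states strict inequalities when power is strictly increasing in effort. The argument given there uses a positive derivative, which we assume directly.}
\begin{quote}
\textbf{(M)} $U_\cH$ is differentiable at $h$, and $e\mapsto\Phi(B\otimes C_e)$ has a positive right derivative at $h$ for every background $B$ that arises in the equilibrium.
\end{quote}

\begin{lemma}\label{lem:red}
Let $\Delta=\E_\cH[v(Y)|h]-\E_\cL[v(Y)|h]>0$. In the disagreeing team:
\begin{enumerate}[(i)]
\item In the first period, player $i$ maximizes the expectation of $U(e^i)+\Delta P_i$, where $U=U_\cH$ if she confirms, $U=U_\cL$ if she refutes, and
\[
P_i=\frac1{n-1}\sum_{j\ne i}\Phi(\Pi_{ij}).
\]
\item A symmetric equilibrium exists. In any equilibrium, a player who confirms exerts at least $h$, and more than $h$ under (M).
\item The dividend equals
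\begin{equation}\label{eq:div}
\sum_i\E\big[\mu(e^i)-\mu(h)\big]+\frac{\mu_\cH(h)-\mu_\cL(h)}{n-1}\sum_{i\ne j}p_{ij}\,\E\big[\Phi(\Pi_{ij})-\bar\alpha\big].
\end{equation}
\end{enumerate}
\end{lemma}

The second term in (\ref{eq:div}) is the value of learning, and it is never negative. The dividend is therefore nonnegative if no first-period effort falls below $h$. In particular, \emph{if nobody refutes, the dividend is nonnegative, and it is positive under (M)}.

\section{Two Ideas: The Temptation to Refute}\label{sec:two}

Refutation does no harm unless it comes with low effort. Our first result rules that combination out. It holds for any $n$ and $F$, but is of most interest for pairs. Let $d=U_\cH-U_\cL$.

\begin{proposition}\label{prop:lottery}
Suppose that for each $e<h$ there is $\theta\in[0,1]$, with $\theta d(h)\le d(e)$, such that for every background $B$,
\begin{equation}\label{eq:lottery}
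\Phi(B\otimes R_e)\le(1-\theta)\,\Phi(B\otimes C_h)+\theta\,\Phi(B\otimes R_h).
\end{equation}
Then every equilibrium has a nonnegative dividend. The hypothesis holds if the views are equally falsifiable at $h$, and in that case the dividend is positive under (M).
\end{proposition}

The weight $\theta$ reflects the fact that a player must give up $d(e)$ in order to refute. If she cares enough about persuasion to pay this price, she may also care enough to work hard. The proposition thus applies to views that are far from symmetric.

\begin{example}\label{ex:two}
Let $n=2$, let $\alpha$ be known, and let $u=y-c(e)$ satisfy Assumption \ref{ass:pay}. Neither of the following pairs of views is equally falsifiable at $h$, but both satisfy the hypothesis of Proposition \ref{prop:lottery}.
\begin{enumerate}[(a)]
\item \emph{Breakthroughs.} A good technology yields a prize with probability $q(e)$ and a bad one never does. Here $q$ is continuous and strictly increasing, $q(0)=0$, $q(b)<1$, and $\alpha\le(1-q(h))(1-q(b))$.
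\item \emph{A quality floor.} $\cH(\cdot|e)$ is uniform on $[e,1]$, $\cL(\cdot|e)$ is uniform on $[0,1]$, $b<1$, and $\alpha$ is arbitrary.
\end{enumerate}
\end{example}

The views of Section \ref{sec:ill} carry the same information as those of Example \ref{ex:two}(b), and yet the dividend was negative there. Only the measurement of output differs. A \emph{relabeling} replaces output $Y$ at effort $e$ by $\ell(Y,e)$, where $\ell$ is strictly increasing in $Y$ and nondecreasing in $e$. It changes none of the experiments $C_e$. Our next result identifies the evidence for which a pair is safe however output is measured.

\begin{proposition}\label{prop:pair}
Let $n=2$ and $h\in(0,b)$. Let the views be weakly continuous in effort and satisfy Assumption \ref{ass:views} for every known $\alpha$. The following are equivalent.
\begin{enumerate}[(i)]
\item The views are equally falsifiable at $h$.
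\item Every equilibrium has a nonnegative dividend, for every known $\alpha$, every relabeling, every balanced prior and all payoffs that satisfy Assumption \ref{ass:pay} with this $h$.
\end{enumerate}
If (i) fails, then $\alpha$, the relabeling and the payoffs can be chosen so that, when both technologies are good, every equilibrium has a negative dividend.
\end{proposition}

\section{Competition of Many Ideas}\label{sec:many}

We now let the team grow. First we fix the views and allow any $F$, including a known level. Define
\[
\gamma_1=\inf_e\big[\Phi(R_e\otimes C_h)-\Phi(R_e)\big],\qquad
\gamma_2=\inf_B\big[\Phi(B\otimes C_h)-\Phi(B)\big],
\]
where $B$ ranges over products with at most one factor $C_e$ and at most one factor $R_{e'}$. These numbers do not depend on $n$, and they depend on payoffs only through $h$.

\begin{proposition}\label{prop:large}
Let the views satisfy Assumption \ref{ass:views} for every $n$.
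\begin{enumerate}[(i)]
\item If $(n-1)\gamma_1\ge1$, there is an equilibrium in which nobody refutes.
\item If $(n-1)\gamma_2\ge4$, nobody refutes in any equilibrium.
\item $\gamma_1>0$ if $\Phi(R_{e'}\otimes C_e)$ is strictly increasing in $e$ for each $e'$. Moreover, $\gamma_2>0$ if the two views are mutually absolutely continuous at every effort, their log-likelihood ratio at $h$ is essentially unbounded, and $F$ gives positive mass to $(0,1)$.
\end{enumerate}
\end{proposition}

The condition for $\gamma_1>0$ is the one that Bonomi (2023) uses for strict inequalities. Under that condition alone, a large enough team has an equilibrium with a nonnegative dividend. The condition for $\gamma_2>0$ covers, for instance, Poisson output with means $\lambda_\cH e$ and $\lambda_\cL e$, where $\lambda_\cH>\lambda_\cL>0$, at any known $\alpha\in(0,1)$.

To use Proposition \ref{prop:large}, the manager must know the views. We next look for a team size that she can choose without knowing either views or payoffs. For the rest of this section, $F$ is concentrated on $(0,1)$.

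\begin{definition}
The \emph{evenness} $a(F)\in[0,1/2]$ is the largest number $a$ such that
\[
a\le\frac{\E[\alpha\mid s<\alpha<t]-s}{t-s}\le1-a
\]
for every interval $(s,t)\subseteq(0,1)$ of positive probability.
\end{definition}

Evenness is small if, within some interval, the mass of $F$ gathers near one end. It is zero if $F$ has an atom $x$, as the intervals $(x-\varepsilon^2,x+\varepsilon)$ show. It determines how much more persuasive refutation can be than confirmation.

\begin{lemma}[Reversal inequality]\label{lem:rev}
For all experiments $B$ and $C$, with $a=a(F)$,
\[
a\,\big[\Phi(B\otimes C^*)-\Phi(B)\big]\le(1-a)\,\big[\Phi(B\otimes C)-\Phi(B)\big].
\]
\end{lemma}

At a given significance level, an experiment and its reverse can have very different effects on power. The proof finds a quantity $\Psi$ that is the same for both, and shows that each average gain lies between $a\Psi$ and $(1-a)\Psi$. Confirmation reaches $n-1$ listeners, so it prevails when $n-1\ge(1-a)/a$. This bound turns out to be exact.

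\begin{theorem}\label{thm:main}
Let $n\ge2$ and let $F$ be any distribution on $(0,1)$.
\begin{enumerate}[(i)]
\item Suppose that $n\,a(F)\ge1$. For all views and payoffs that satisfy Assumptions \ref{ass:views} and \ref{ass:pay}, nobody refutes in any symmetric equilibrium. The dividend of such an equilibrium is nonnegative for every balanced prior, and positive under (M). If $n=2$, this holds for all equilibria.
\item Suppose that $n\,a(F)<1$. There are views and payoffs that satisfy the assumptions, and a balanced prior, for which some symmetric equilibrium has a negative dividend.
\item Suppose that $n\bar\alpha<1$. There are views and payoffs that satisfy the assumptions for which, when all technologies are good, every equilibrium has a negative dividend.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:size}
\begin{enumerate}[(i)]
\item $a(F)=1/2$ if and only if $F$ is uniform.
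\item If $F$ has a density on $(0,1)$ whose supremum is at most $\Gamma$ times its infimum, then $a(F)\ge1/(1+\sqrt\Gamma)$.
\item If $F$ is $\mathrm{Beta}(p,q)$ with $p\le1\le q$, then $a(F)=\bar\alpha$.
\end{enumerate}
\end{corollary}

Uniform uncertainty about the listener thus replaces equal falsifiability even for a pair, and three ideas suffice if the density varies by a factor of at most four. The Beta case allows players to be reluctant to change their minds. In that case parts (i) and (iii) of the theorem meet.

\paragraph{Team Formation} \textit{A manager faces equally promising technologies and knows only that significance levels follow $\mathrm{Beta}(1,19)$, whose mean is five percent. With twenty champions of twenty technologies, she expects at least the output of any like-minded team of that size, in every symmetric equilibrium. With nineteen or fewer, there are views and payoffs for which she does strictly worse in every equilibrium.}

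\section{Scope of the Results}\label{sec:disc}

For $n\ge3$, Theorem \ref{thm:main}(i) concerns symmetric equilibria. These always exist, so the theorem also gives the comparison of most productive equilibria used by Bonomi (2023). To cover all equilibria we rely on Propositions \ref{prop:lottery} and \ref{prop:large}, which restrict the views.

The negative results are worst-case statements. Their constructions satisfy Assumptions \ref{ass:views} and \ref{ass:pay}, which do not require differentiability, and Theorem \ref{thm:main}(ii) uses a true process that may differ from both views. The example of Section \ref{sec:ill} shows that the dividend can also be negative under all the maintained assumptions of Bonomi (2023), with a true process equal to the optimistic view.

Random pairwise meetings keep every test binary, as in the original game. We have not studied listeners who compare many models at once, longer horizons, or welfare.

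\section{Conclusion}\label{sec:end}

Disagreement gives people a reason to produce evidence, and the effect on output depends on which evidence they choose. A pair is protected against low-effort refutation if the evidence is symmetric at the optimist's effort. A team can also be protected by having enough competing ideas, because a success then speaks to more colleagues than a rival's failure does. In symmetric equilibria of our game, the number of ideas that works for all views and payoffs depends only on the distribution of the listeners' standards of proof.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Becker, J. G. and Damianov, D. S. (2006). On the existence of symmetric mixed strategy equilibria. \textit{Economics Letters}, 90:84--87.
\item Blackwell, D. (1953). Equivalent comparisons of experiments. \textit{Annals of Mathematical Statistics}, 24:265--272.
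\item Bonomi, G. (2023). The disagreement dividend. arXiv:2308.06607, version of June 2024.
\item Bonomi, G. (2025). Team disagreement and productive persuasion. arXiv:2512.22736.
\item Che, Y.-K. and Kartik, N. (2009). Opinions as incentives. \textit{Journal of Political Economy}, 117:815--860.
\item Che, Y.-K. and Mierendorff, K. (2019). Optimal dynamic allocation of attention. \textit{American Economic Review}, 109:2993--3029.
\item Dragomir, S. S. and Ionescu, N. M. (1994). Some converse of Jensen's inequality and applications. \textit{Revue d'Analyse Num\'erique et de Th\'eorie de l'Approximation}, 23:71--78.
\item Gandhi, A., Iorio, D., and Urban, C. (2016). Negative advertising and political competition. \textit{Journal of Law, Economics, and Organization}, 32:433--477.
\item Green, D. M. and Swets, J. A. (1966). \textit{Signal Detection Theory and Psychophysics}. Wiley.
\item Hirsch, A. V. (2016). Experimentation and persuasion in political organizations. \textit{American Political Science Review}, 110:68--84.
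\item Konrad, K. A. (2000). Sabotage in rent-seeking contests. \textit{Journal of Law, Economics, and Organization}, 16:155--165.
\item Lehmann, E. L. and Romano, J. P. (2005). \textit{Testing Statistical Hypotheses}, 3rd edition. Springer.
\item Torgersen, E. (1991). \textit{Comparison of Statistical Experiments}. Cambridge University Press.
\item Van den Steen, E. (2010). Culture clash: The costs and benefits of homogeneity. \textit{Management Science}, 56:1718--1738.
\end{list}

\appendix
\section{Appendix}

\subsection{Examples}

In Section \ref{sec:ill} and Example \ref{ex:two}, some outputs are conclusive and all other data share one likelihood ratio. Let $N_1$ and $N_0$ be the probabilities of seeing no conclusive output under the alternative and under the null. The most powerful test rejects after conclusive evidence for the alternative and spends its size on inconclusive data. Hence
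\begin{equation}\label{eq:power}
\phi(\alpha)=1-N_1(1-\alpha/N_0)^+ .
\end{equation}
With breakthroughs, $N_1$ is the product of $1-q(e)$ over the factors $C_e$, and $N_0$ is the same product over the factors $R_e$. With a quality floor, and in Section \ref{sec:ill}, $N_1$ is the product of $1-e$ over the factors $R_e$, and $N_0$ is the same product over the factors $C_e$. In all cases conclusive evidence points in only one direction, so $C_h\not\equiv R_h$.

In Example \ref{ex:two}, take $\theta=d(e)/d(h)$, which is $q(e)/q(h)$ in (a) and $e/h$ in (b). In (a), the bound on $\alpha$ makes the positive part in (\ref{eq:power}) redundant for $B\otimes R_e$ with $e\le h$, so $\Phi(B\otimes R_e)$ is convex in $q(e)$ on that range. In (b) it is affine in $e$. In both cases it equals $\Phi(B)$ at $e=0$. Thus $\Phi(B\otimes R_e)\le(1-\theta)\Phi(B)+\theta\Phi(B\otimes R_h)$, which implies (\ref{eq:lottery}).

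\subsection{Proof of Lemma \ref{lem:red}}

(i) In the second period each player regards exactly one technology as good, and by (\ref{eq:static}) she works on it with effort $h$. Under her initial model, player $i$ switches with probability $\bar\alpha$, whatever the actions. Her expected second-period payoff from her own work is therefore a constant. Her action also has no effect on first-period externalities. Player $j$ works on technology $i$ in the second period exactly when he meets $i$ and switches, which $i$ expects with probability $\Phi(\Pi_{ij})/(n-1)$. Otherwise he exerts $h$ on a technology that she regards as bad. The difference is worth $\Delta$ to her. Summing over $j$ gives the claim.

(ii) Consider the game with action set $[0,b]\times\{\text{confirm},\text{refute}\}$, uniformly drawn targets, and the payoffs in (i). A symmetric game with a compact metric action set and continuous payoffs has a symmetric mixed equilibrium (Becker and Damianov, 2006). Against symmetric opponents all targets give the same payoff, so this is an equilibrium of our game.

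Since $P_i$ is nondecreasing in $i$'s effort, confirming with $e<h$ is strictly worse than confirming with $h$. Under (M), $U_\cH'(h)=0$. The difference quotients of $P_i$ at $h$ are nonnegative, so by Fatou's lemma the lower right derivative of $\E P_i$ at $h$ is positive. Confirming with $h$ is then not optimal either.

(iii) Actions are independent of $Q$, so first-period expected output is $\sum_i\E\mu(e^i)$. If nobody switched, second-period expected output would be $n\mu(h)$. Suppose that $j$ meets $i$. If $Q_i=Q_j$, a switch does not affect expected output. If $(Q_i,Q_j)=(\cH,\cL)$, the data follow the alternative, so $j$ switches with probability $\Phi(\Pi_{ij})$, and a switch adds $\mu_\cH(h)-\mu_\cL(h)$. If $(Q_i,Q_j)=(\cL,\cH)$, the data follow the null, so $j$ switches with probability $\bar\alpha$, and a switch subtracts the same amount. Both events have probability $p_{ij}$. This gives (\ref{eq:div}).

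\subsection{Proof of Lemma \ref{lem:rev}}

The claim is trivial if $a=0$. Let $a>0$, so that $F$ is continuous.

\paragraph{Step 1: Bounded likelihood ratios.} Suppose that both distributions of an experiment move by at most $\delta$ in total variation. A test of size $\alpha>0$, multiplied by $\alpha/(\alpha+\delta)$, still has size at most $\alpha$ and loses at most $\delta+\delta/\alpha$ in power. Since $F$ is concentrated on $(0,1)$, dominated convergence shows that $\Phi$ is continuous in total variation. Replacing $(P_1,P_0)$ by $((1-\varepsilon)P_1+\varepsilon P_0,\,(1-\varepsilon)P_0+\varepsilon P_1)$ commutes with reversal. We may therefore assume that the likelihood ratios of $B$ and $C$ are bounded away from zero and infinity.

\paragraph{Step 2: The gain as a Jensen gap.} For an experiment with likelihood ratio $X$, the Neyman--Pearson lemma says that $\phi(\alpha)$ is the integral over $(0,\alpha)$ of the nonincreasing rearrangement of $X$ under the null. Equivalently,
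\[
\phi(\alpha)=\int_0^\infty\min\{\alpha,P_0(X>y)\}\,dy .
\]
Let $\lambda:(0,1)\to(0,\infty)$ be this rearrangement for $B$. Let $Z$ be the likelihood ratio of $C$, distributed under its null, so that $\E Z=1$. For $y>0$ let $T_y$ be the length of the interval $\{s\in(0,1):\lambda(s)Z>y\}$. Under the null, the likelihood ratio of $B\otimes C$ exceeds $y$ with probability $\E T_y$. Hence
\[
\phi_{B\otimes C}(\alpha)=\int_0^\infty\min\{\alpha,\E T_y\}\,dy,\qquad
\phi_B(\alpha)=\E\int_0^\alpha\lambda(s)Z\,ds=\int_0^\infty\E\min\{\alpha,T_y\}\,dy .
\]
With $G(x)=\int\min\{\alpha,x\}\,dF(\alpha)$, we obtain
\begin{equation}\label{eq:jensen}
\Phi(B\otimes C)-\Phi(B)=\int_0^\infty\big[G(\E T_y)-\E G(T_y)\big]\,dy .
\end{equation}

\paragraph{Step 3: Comparison with a covariance.} We have $G'=1-F$. For $x,m\in[0,1]$, let $I$ be the open interval between them. Then
\[
G(m)+G'(m)(x-m)-G(x)=\int_m^x\big(F(z)-F(m)\big)\,dz=\int_I|x-\alpha|\,dF(\alpha).
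\]
By the definition of $a$, the last integral lies between $a$ and $1-a$ times $(x-m)(F(x)-F(m))$. Set $x=T_y$ and $m=\E T_y$, take expectations, and integrate over $y$. By (\ref{eq:jensen}),
\begin{equation}\label{eq:sandwich}
a\Psi\le\Phi(B\otimes C)-\Phi(B)\le(1-a)\Psi,\qquad\text{where }\Psi=\int_0^\infty\Cov\big(T_y,F(T_y)\big)\,dy .
\end{equation}

\paragraph{Step 4: Reversal does not change $\Psi$.} Write $J_y(s)=\mathbf 1\{\lambda(s)Z>y\}$. Then $T_y=\int J_y(s)\,ds$ and $F(T_y)=\int J_y(t)\,dF(t)$. For $s\le t$ we have $J_y(t)\le J_y(s)$. So, if $Z'$ is an independent copy of $Z$,
\[
\Cov\big(J_y(s),J_y(t)\big)=\Pr\big(\lambda(s)Z\le y<\lambda(t)Z'\big).
\]
Integrating over $y$ and using Tonelli's theorem,
\[
\Psi=\iint\E\big(\lambda(s\vee t)Z'-\lambda(s\wedge t)Z\big)^+\,ds\,dF(t).
\]
Let the distributions of $C$ have densities $p_1,p_0$ with respect to a measure $\nu$. For constants $k,k'>0$,
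\[
\E(k'Z'-kZ)^+=\iint\big(k'p_1(x')p_0(x)-k\,p_1(x)p_0(x')\big)^+\,d\nu(x)\,d\nu(x').
\]
Exchanging $p_1$ with $p_0$, and then $x$ with $x'$, leaves this integral unchanged. So $C$ and $C^*$ have the same $\Psi$. Applying (\ref{eq:sandwich}) to both,
\[
a\big[\Phi(B\otimes C^*)-\Phi(B)\big]\le a(1-a)\Psi\le(1-a)\big[\Phi(B\otimes C)-\Phi(B)\big].
\]

\subsection{Constructing Payoffs}

Two lemmas supply the payoffs for the negative results.

\begin{lemma}\label{lem:real}
Let the views satisfy Assumption \ref{ass:views}, with output in $[0,1]$ and continuous means, and let $g=\mu_\cH-\mu_\cL$. Let $\kappa>0$ be continuous and nondecreasing. Let $w$ be continuous, with a unique maximizer $h\in(0,b)$ and with $e-w(e)$ nondecreasing. After the relabeling $\kappa(e)Y+2e$, Assumption \ref{ass:views} still holds, and there are payoffs $u=y-c(e)$ and $v=\beta y$, with $c$ strictly increasing and $\beta>0$, such that
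\[
U_\cH=w,\qquad U_\cL=w-\kappa g,\qquad\Delta=1 .
\]
\end{lemma}

\paragraph{Proof.} The relabeling preserves the experiments and the stochastic orders. Take $c(e)=\kappa(e)\mu_\cH(e)+2e-w(e)$ and $\beta=1/(\kappa(h)g(h))$.

\begin{lemma}\label{lem:fail}
Let the views satisfy Assumption \ref{ass:views} and be weakly continuous in effort. Suppose that for some $h\in(0,b)$,
\begin{equation}\label{eq:tempt}
\Phi(R_h\otimes R_h)-\Phi(R_h)>(n-1)\big[\Phi(R_h\otimes C_h)-\Phi(R_h)\big].
\end{equation}
Then there are a relabeling and payoffs, satisfying Assumption \ref{ass:pay} with this $h$, such that every equilibrium has a negative dividend when all technologies are good.
\end{lemma}

\paragraph{Proof.} First map output into $(0,1)$ by a continuous, strictly increasing function. The means are then continuous, and $g(e)>0$ for $e>0$.

Inequality (\ref{eq:tempt}) says that if everyone else confirms with effort $h$, then refuting with $h$ gives a larger $P_i$ than confirming with $h$. By continuity there are $\sigma\in(0,1)$ and $0<\varepsilon<\min\{h/2,b-h\}$ with the following property. If all others confirm with efforts in $[h,h+\varepsilon]$, then refuting with $h-2\varepsilon$ gives a $P_i$ at least $\sigma$ higher than confirming with any effort in $[h,h+\varepsilon]$.

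Choose $\kappa$ so that $\kappa g\le\sigma/8$ at $h-2\varepsilon$ and $\kappa g\ge2$ on $[h-\varepsilon,b]$. Let $w(e)=-\eta(h-e)^2$ for $e\le h$ and $w(e)=-\xi(e-h)^2$ for $e\ge h$. Here $\xi>\varepsilon^{-2}$, and $\eta>0$ satisfies $2\eta h\le1$ and $4\eta\varepsilon^2\le\sigma/8$. Apply Lemma \ref{lem:real}. Then $U_\cL(h-2\varepsilon)\ge-\sigma/4$ and $U_\cL\le-2$ on $[h-\varepsilon,b]$, so Assumption \ref{ass:pay} holds.

Confirming with $h$ yields at least zero, and $P_i\le1$. So in equilibrium refuters exert less than $h-\varepsilon$, and confirmers exert an effort in $[h,h+\xi^{-1/2}]$. Let $\pi$ be the probability that someone refutes. If $\pi\le\sigma/4$, every player confirms with positive probability. Replacing such an action by refutation with $h-2\varepsilon$ changes her payoff by at least
\[
-\sigma/4+(1-\pi)\sigma-\pi\ge\sigma/4>0,
\]
a contradiction. Hence $\pi>\sigma/4$. When all technologies are good, (\ref{eq:div}) is therefore at most
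\[
n\big[\mu(h+\xi^{-1/2})-\mu(h)\big]-\frac\sigma4\big[\mu(h)-\mu(h-\varepsilon)\big].
\]
The relabeled mean $\mu$ is continuous, strictly increasing and independent of $\xi$. The bound is negative for large $\xi$.

\subsection{Other Proofs}

\paragraph{Proof of Proposition \ref{prop:lottery}.} Compare refuting $j$ with effort $e<h$ to the following lottery: confirm with $h$ with probability $1-\theta$, and refute $j$ with $h$ otherwise. The lottery has a higher static payoff, because
\[
U_\cH(h)-\theta d(h)>U_\cH(e)-d(e)=U_\cL(e).
\]
It is at least as persuasive to $j$, by (\ref{eq:lottery}). It is at least as persuasive to every other listener, to whose test refuting $j$ contributes nothing. So no equilibrium effort is below $h$, and Lemma \ref{lem:red} applies.

If $C_h\equiv R_h$, then (\ref{eq:lottery}) holds with $\theta=0$ for all $e\le h$. By (\ref{eq:static}), refuters then exert more than $h$. Under (M) confirmers do too, so the dividend is positive.

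\paragraph{Proof of Proposition \ref{prop:pair}.} Proposition \ref{prop:lottery} shows that (i) implies (ii). For the remaining claims, Lemma \ref{lem:fail} shows that it is enough to find $\alpha\in(0,1)$ with $\phi_{R_h\otimes R_h}(\alpha)>\phi_{R_h\otimes C_h}(\alpha)$ when $C_h\not\equiv R_h$. Suppose there is none. By continuity of power in $\alpha$, the experiment $R_h\otimes C_h$ is at least as informative as $R_h\otimes R_h$.

The Hellinger transform $\rho_\Pi(z)=\int p_1^zp_0^{1-z}\,d\nu$, for $z\in(0,1)$, is multiplicative over products, is nonincreasing in informativeness, and determines $\Pi$ up to equivalence (Torgersen, 1991). Hence $\rho_{R_h}\rho_{C_h}\le\rho_{R_h}^2$. If the two views are mutually singular at $h$, both transforms vanish. Otherwise both are positive, and
\[
\rho_{C_h}(z)\le\rho_{R_h}(z)=\rho_{C_h}(1-z)\quad\text{for all }z.
\]
Replacing $z$ by $1-z$ gives equality. In either case $C_h\equiv R_h$, a contradiction.

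\paragraph{Proof of Proposition \ref{prop:large}.} Measure the effect of $i$'s action on $P_i$ relative to $\frac1{n-1}\sum_{j\ne i}\Phi(B_{ij})$. Refuting affects one term, so it adds at most $1/(n-1)$. By (\ref{eq:static}), refuting with $e$ is strictly worse than confirming with $\max\{e,h\}$ whenever confirming with $h$ adds at least $1/(n-1)$ in expectation.

(i) The game in which everyone must confirm has an equilibrium, by the existence result used for Lemma \ref{lem:red}. In it every background has the form $R_e$, so confirming with $h$ adds at least $\gamma_1\ge1/(n-1)$. No player gains by refuting.

(ii) Let $I$ be the set of players who refute with positive probability, and suppose it is nonempty. Let $X_k$ be the number of players other than $k$ who work on technology $k$. Then $\sum_kX_k\le|I|$ almost surely, so $\E X_i\le1$ for some $i\in I$. By Markov's inequality, $X_i\le1$ with probability at least $1/2$.

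Among the $n-1$ technologies $j\ne i$, at most half are used by two or more of the $n-1$ players other than $i$. So when $X_i\le1$, at least half of the backgrounds $B_{ij}$ are of the kind that defines $\gamma_2$. Confirming with $h$ therefore adds at least $\gamma_2/4\ge1/(n-1)$ in expectation. This contradicts $i\in I$.

(iii) Both infima are attained, by continuity and compactness. Under the first condition, $\Phi(R_e\otimes C_h)>\Phi(R_e\otimes C_0)\ge\Phi(R_e)$ for every $e$, so $\gamma_1>0$.

Under the second, fix $B$ and $\alpha\in(0,1)$, and suppose that $\phi_{B\otimes C_h}(\alpha)=\phi_B(\alpha)$. Let $\Lambda$ and $Z$ be the likelihood ratios of $B$ and $C_h$, which are positive and finite. A most powerful size-$\alpha$ test $\psi$ based on $B$ alone is also most powerful for the product. By the necessity part of the Neyman--Pearson lemma (Lehmann and Romano, 2005, Theorem 3.2.1), there is $k\in(0,\infty)$ such that, almost surely, $\psi=1$ when $\Lambda Z>k$ and $\psi=0$ when $\Lambda Z<k$. But $Z$ is independent of $(\Lambda,\psi)$. If $Z$ is unbounded, $\psi=1$ almost surely, and if $1/Z$ is unbounded, $\psi=0$ almost surely. Both contradict $0<\alpha<1$. Integrating over $\alpha$ gives $\gamma_2>0$.

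\paragraph{Proof of Theorem \ref{thm:main}(i).} In a symmetric equilibrium, $B_{ij}$ has the same distribution for all $j\ne i$. This is trivially true in any equilibrium if $n=2$. Let $B$ have that distribution. Since $(1-a(F))/a(F)\le n-1$, Lemma \ref{lem:rev} shows that refuting with effort $e$ gives
\[
\E P_i=\E\Phi(B)+\frac{\E[\Phi(B\otimes R_e)-\Phi(B)]}{n-1}\le\E\Phi(B\otimes C_e)\le\E\Phi\big(B\otimes C_{\max\{e,h\}}\big).
\]
The last expression is the value of $\E P_i$ from confirming with $\max\{e,h\}$. By (\ref{eq:static}), that action is strictly better. Nobody refutes, and Lemma \ref{lem:red} gives the rest.

\paragraph{Proof of Theorem \ref{thm:main}(ii).}

\emph{Step 1: Two experiments.} Since $a(F)<1/n$, there is an interval $(s,t)$ such that, with $x=(\alpha-s)/(t-s)$,
\[
\int_{(s,t)}(1-nx)\,dF>0\qquad\text{or}\qquad\int_{(s,t)}\big(1-n(1-x)\big)\,dF>0 .
\]
Shrinking the interval slightly, we may assume $0<s<t<1$. For $r\in(0,1)$ let $\tau_r(x)=\min\{x/r,(1-x)/(1-r)\}$, and put
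\[
\omega=\int_{(s,t)}\big[\tau_{1-r}(x)-(n-1)\tau_r(x)\big]\,dF .
\]
As $r\to1$ and $r\to0$, $\omega$ tends to the first and the second integral above. Fix $r$ with $\omega>0$.

Divide $(0,1)$ into finitely many intervals, called cells. One cell is $(s,t)$, and the others have length at most $\varepsilon$, where $3(n-1)\varepsilon<(t-s)\omega$. Experiment $B$ reports the cell of a point that is uniform under the null and has density $3/2-z$ under the alternative. Its likelihood ratios $\lambda_I$ lie in $(1/2,3/2)$ and decrease strictly from left to right.

Experiment $W$ is binary, with success probability $r$ under the null and $r+\delta$ under the alternative. Then
\[
\phi_W(x)=x+\delta\tau_r(x),\qquad\phi_{W^*}(x)=x+\delta\tau_{1-r-\delta}(x).
\]
For small $\delta$, the most powerful tests for $B\otimes W$ and $B\otimes W^*$ rank outcomes first by cell and then by the binary signal. So if $\alpha$ has relative position $x$ in cell $I$, adding $W$ to $B$ raises power by $\delta\lambda_I|I|\tau_r(x)$, and adding $W^*$ raises it by $\delta\lambda_I|I|\tau_{1-r-\delta}(x)$. Both gains vanish at the endpoints of cells. It follows that
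\[
\liminf_{\delta\to0}\frac{[\Phi(B\otimes W^*)-\Phi(B)]-(n-1)[\Phi(B\otimes W)-\Phi(B)]}{\delta}\ge\frac{(t-s)\omega-3(n-1)\varepsilon}2>0 .
\]
Also, $\phi_{B^*}(x)-x$ is concave and positive on $(0,1)$, so it is at least a positive multiple of $\min\{x,1-x\}$. Finally, $W$ tends to an uninformative experiment in total variation as $\delta\to0$. We can therefore fix $\delta>0$ so that:
\begin{enumerate}[(a)]
\item $\Phi(B\otimes W^*)-\Phi(B)>(n-1)[\Phi(B\otimes W)-\Phi(B)]$;
\item $\phi_{B^*}>\phi_W$ on $(0,1)$;
\item $\Phi(B^*)>\Phi(\Pi)$ for every product $\Pi$ of at most $n$ factors equal to $W$ or $W^*$.
\end{enumerate}

\emph{Step 2: Views.} Let $b=1$ and $f_e=(1-e)\phi_W+e\phi_{B^*}$. Let $\cL(\cdot|e)$ be uniform on $[0,1]$, and define $\cH(\cdot|e)$ by $\Pr(Y>1-x)=f_e(x)$. Since $f_e$ is concave, $C_e$ has power function $f_e$. Thus $C_0\equiv W$ and $C_1\equiv B^*$, so $R_0\equiv W^*$ and $R_1\equiv B$. On $(0,1)$ we have $f_e(x)>x$, and by (b) $f_e(x)$ is strictly increasing in $e$. The views are also continuous in total variation. Hence Assumption \ref{ass:views} holds, and $g=\mu_\cH-\mu_\cL$ is continuous and positive on $[0,1]$.

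\emph{Step 3: Strategies.} Let each player confirm with effort $1$ with probability $1-\pi$, and otherwise refute a uniformly chosen rival with effort $0$. Against this strategy, let $P_C(e)$ and $P_R(e)$ be the values of $\E P_i$ from confirming and from refuting with effort $e$. Both functions are continuous and nondecreasing.

At $\pi=0$, (a) says that $P_R(0)>P_C(0)$. Fix $\pi>0$ small enough that this remains true. With positive probability all other players refute, and then (c) gives $\Phi(B_{ij}\otimes C_1)\ge\Phi(B^*)>\Phi(B_{ij}\otimes C_0)$. Hence $P_C(1)>P_C(0)$. Choose $h\in(0,1)$ with $P_C(h)<\min\{P_R(0),P_C(1)\}$.

\emph{Step 4: Payoffs.} Define
\[
w(e)=\begin{cases}-P_C(h)-\eta(h-e),&e\le h,\\-P_C(e)-(e-h)(1-e),&e\ge h,\end{cases}
\qquad
\kappa(e)=\max_{0\le z\le e}\frac{w(z)+P_R(z)+z}{g(z)},
\]
where $\eta\in(0,1]$ is small enough that $w(0)+P_R(0)>0$. Then $h$ is the unique maximizer of $w$, the function $e-w(e)$ is nondecreasing, and $\kappa$ is positive, continuous and nondecreasing. Lemma \ref{lem:real} gives payoffs with $\Delta=1$ and
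\[
U_\cH(e)+P_C(e)\le0,\qquad U_\cL(e)+P_R(e)\le-e .
\]
The first inequality is an equality at $e=1$, and the second at $e=0$. The second also shows that $0$ is the unique maximizer of $U_\cL$, so Assumption \ref{ass:pay} holds. Both actions of Step 3 yield zero and no action yields more, so they form a symmetric equilibrium.

Let all technologies have the same true process, with a strictly increasing mean such that $(1-\pi)\mu(1)+\pi\mu(0)<\mu(h)$. By (\ref{eq:div}), the dividend is negative.

\paragraph{Proof of Theorem \ref{thm:main}(iii).} Take the views of Example \ref{ex:two}(b) with $b=1/2$. By (\ref{eq:power}), they satisfy Assumption \ref{ass:views} for every $n$ and $F$, and
\[
\Phi(R_h\otimes R_h)-\Phi(R_h)=h(1-h)(1-\bar\alpha),\qquad\Phi(R_h\otimes C_h)-\Phi(R_h)\le h\bar\alpha .
\]
If $n\bar\alpha<1$, then $(1-h)(1-\bar\alpha)>(n-1)\bar\alpha$ for small $h$. So (\ref{eq:tempt}) holds, and Lemma \ref{lem:fail} applies.

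\paragraph{Proof of Corollary \ref{cor:size}.} (i) The uniform distribution clearly has evenness $1/2$. Conversely, if $a(F)=1/2$, then $F$ is continuous and $\int_0^t\alpha\,dF=tF(t)/2$ for all $t$. Integrating by parts, $J(t)=\int_0^tF(z)\,dz$ satisfies $2J=tJ'$. Thus $J(t)/t^2$ is constant, and $F(t)=t$.

(ii) Condition on an interval and rescale it to $(0,1)$. The resulting density $f$ lies between $k$ and $\Gamma k$ for some $k>0$. For $a=1/(1+\sqrt\Gamma)$,
\[
\int_0^1(x-a)f(x)\,dx\ge\frac k2\big[(1-a)^2-\Gamma a^2\big]=0 .
\]
The same argument applies with $1-x$ in place of $x$.

(iii) Condition on $(s,t)$ and rescale. The ratio of the resulting density to the original Beta density is proportional to
\[
\Big(t-s+\frac sx\Big)^{p-1}\Big(t-s+\frac{1-t}{1-x}\Big)^{q-1},
\]
which is nondecreasing in $x$. So the rescaled conditional mean is at least $\bar\alpha$, with equality on $(0,1)$. Because the density is nonincreasing, that mean is also at most $1/2\le1-\bar\alpha$. Hence $a(F)=\bar\alpha$.

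\end{document}
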